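# Optimal Complexity of Linearly Constrained Stochastic Nonconvex Optimization for Every Constraint Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of finding an $\epsilon$-stationary pair of a smooth nonconvex objective subject to $Ax=b$, given stochastic gradients of variance $\sigma^2$ and products with $A$ and $A^{\rm T}$. Let the nonzero eigenvalues of $A^{\rm T}A$ lie in a prescribed compact set $\Lambda$. Let $\nu(\Lambda)$ be the least degree of a polynomial that equals one at the origin and has modulus at most $1/2$ on $\Lambda$. For smoothness $L$, initial gap $\Delta$ and small $\epsilon$, we give a momentum-based primal-dual method that uses $O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$ stochastic gradients and $O(\nu(\Lambda)L\Delta\epsilon^{-2})$ products, with absolute constants. For every $\Lambda$, we prove that no randomized algorithm improves either count. The degree $\nu(\Lambda)$ is at most of the order of the condition number and can be exponentially smaller. When $\Lambda$ is an interval, a single-loop version with one sample per iteration has the optimal iteration complexity.

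## I. Introduction

Constrained learning, control design and network optimization often require a stationary point of a nonconvex expected loss over an affine set. At large scale, neither the exact gradient nor the projection onto that set is affordable. An algorithm then spends two resources: gradient samples and multiplications by the constraint matrix. We ask how much of each is needed.

The problem is
$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t. } Ax=b, \tag{1}$$
where $f$ is $L$-smooth and may be nonconvex. The objective is accessed through stochastic gradients $g(x;\xi)$ with independent samples $\xi\sim\mathcal D$.

**Assumption 1.** For all $x$, $\mathbb E[g(x;\xi)]=\nabla f(x)$ and $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Let $\Lambda\subset(0,\infty)$ be a nonempty compact set containing the nonzero eigenvalues of $A^{\rm T}A$. The difficulty of the constraints is usually measured by $\kappa=\sqrt{\max\Lambda/\min\Lambda}$. We show that the right measure is
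$$\nu(\Lambda):=\min\Big\{\deg q:\ q\in\mathbb R[t],\ q(0)=1,\ \max_{\lambda\in\Lambda}|q(\lambda)|\le\tfrac12\Big\}. \tag{2}$$

### A. Related Works

Qiu, Maithripala and Lin [1] study (1) with a single-loop augmented Lagrangian method based on Polyak-type momentum. Their main theorem states that $O(\epsilon^{-4})$ iterations make the expected KKT residual at most $\epsilon$. This means $O(\epsilon^{-4})$ samples and $O(\epsilon^{-4})$ products, with constants that depend on $A$.

The hypotheses of that theorem are restrictive. In the notation of [1], its Lemma 7 requires $t>12\|I-(\beta/\eta)A^{\rm T}A\|^2$ for $t=\underline\lambda_A\beta/\eta$. If $A$ has a nontrivial kernel, this squared norm is at least $\max\{1,t-1\}^2\ge t/2$, so the requirement cannot be met. We use no result of [1].

Other stochastic methods give $O(\epsilon^{-4})$ bounds for near-stationarity under polyhedral constraints [2], or $\tilde O(\epsilon^{-4})$ bounds under a constraint error bound [3]. Their constants also depend on the constraints. The exponent drops to three under mean-squared smoothness [3]–[5], which we do not assume. Without that assumption, $\Omega(L\Delta\sigma^2\epsilon^{-4})$ samples are necessary even in the unconstrained case [6].

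Products have mostly been counted for exact gradients. Inexact projection needs $O(\kappa L\Delta\epsilon^{-2}\log\epsilon^{-1})$ of them, as noted in [7], and it can be combined with mini-batches. An accelerated penalty method needs $O(\epsilon^{-3})$ without a condition number [8]. Chebyshev-type inner loops give optimal or nearly optimal dependence on $\kappa$ for consensus constraints [9], [10] and for strongly convex objectives [11].

The closest lower bounds are the $\Omega(\kappa L\Delta\epsilon^{-2})$ bounds of Sun and Hong [9] and Liu, Lin and Xu [7]. They apply to linear-span methods and use matrices built from path graphs. For linear equations, the link between spectra and polynomial approximation is classical [12], [13]. We know of no such characterization for (1).

Several of our tools come from earlier work. Damping the multiplier appears in [14], averaging both the iterate and the gradient in [15], and the heavy-ball step in [16]. Our hard objective modifies the chain of [17] and, as in [9], places a constraint between consecutive links. Our treatment of randomized algorithms adapts the block Krylov reduction of [18] to a nonlinear oracle.

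### B. Contributions

We keep the smoothness and noise assumptions of [1], and we allow a feasibility tolerance $\delta$ different from the stationarity tolerance $\epsilon$.

- We give a method that needs $O(L\Delta\epsilon^{-2}+L\Delta\sigma^2\epsilon^{-4})$ samples, whatever $A$ is. It needs $O(\nu(\Lambda)L\Delta\epsilon^{-2})$ products, plus an additive logarithmic term (Theorem 1). Thus $\nu(\Lambda)$ replaces the factor $\kappa\log\epsilon^{-1}$ of inexact projection.
- We prove a matching lower bound on products for every $\Lambda$ and all randomized algorithms (Theorem 2). It holds for any finite budget of exact gradients. Hence extra samples cannot replace products, and both minima are attained together.
- For interval spectra, a single-loop version uses one sample and one product with each of $A$ and $A^{\rm T}$ per iteration, as in [1]. Its iteration count,
$$\Theta\left(\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{L\Delta}{\epsilon^2}\min\left\{\kappa,\ \frac1\delta\sqrt{\frac{\Delta\max\Lambda}{L}}\right\}\right), \tag{3}$$
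is optimal among all methods with this cost per iteration (Theorem 3).

### C. Notation

Norms are Euclidean or spectral, $\|\mu\|_H^2=\langle\mu,H\mu\rangle$, and $t_+=\max\{t,0\}$. We write $\underline\lambda=\min\Lambda$ and $\bar\lambda=\max\Lambda$. A *product* is one multiplication of a vector by $A$ or $A^{\rm T}$. In Sections II and III, the symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants, which we have not optimized. Arithmetic is exact.

## II. Algorithm Development

The second assumption concerns the expected objective and the starting point $x^0$.

**Assumption 2.** The gradient of $f$ is $L$-Lipschitz and $f\ge\underline f$ on $\mathbb R^d$. Some $\bar x$ with $A\bar x=b$ satisfies
$$f(\bar x)-\underline f+L\|x^0-\bar x\|^2\le\Delta .$$

The algorithm does not know $\bar x$, and $x^0$ may be infeasible. If $x^0$ is feasible, one can take $\Delta=f(x^0)-\underline f$. Given $0<\epsilon\le\sqrt{L\Delta}$ and $\delta>0$, set
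$$T=\frac{L\Delta}{\epsilon^2},\quad \ell=\ln\Big(1+\frac{\sqrt{\bar\lambda}\,\epsilon}{L\delta}\Big),\quad \eta=4L,\quad \tau=\frac{L\delta^2}{1024\Delta},\quad \beta=\frac\eta\tau .$$

### A. Approximated Lagrangian Function

At an iterate $x^r$ with gradient estimate $m^r$, consider the damped proximal Lagrangian
$$\langle m^r,x\rangle+\frac\eta2\|x-x^r\|^2+\langle\mu,Ax-b\rangle-\frac1{2\beta}\|\mu\|^2 .$$
Let $H=AA^{\rm T}+\tau I$ and $c^r=\eta(Ax^r-b)-Am^r$. The saddle point $(z^r,\mu_*^r)$ satisfies
$$H\mu_*^r=c^r,\qquad z^r=x^r-\frac1\eta(m^r+A^{\rm T}\mu_*^r),\qquad \mu_*^r=\beta(Az^r-b). \tag{4}$$
Solving (4) accurately at every iteration would cost a logarithmic factor. We only track $\mu_*^r$, by one of two dual updates.

**Option I (single loop).** Let $\chi=\sqrt{(\bar\lambda+\tau)/(\underline\lambda+\tau)}$ and $\rho=1-1/\chi$. Take one heavy-ball step,
$$\mu^{r+1}=\mu^r+\frac{c^r-H\mu^r}{\bar\lambda+\tau}+\rho^2(\mu^r-\mu^{r-1}). \tag{5}$$
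Here $c^r-H\mu^r=A(\eta x^r-m^r-A^{\rm T}\mu^r)-\eta b-\tau\mu^r$. If $A^{\rm T}\mu^r$ is stored, an iteration needs one product with $A$ and one with $A^{\rm T}$.

**Option II (spectral).** Obtain $\mu^{r+1}$ by $k$ conjugate gradient (CG) steps on $H\mu=c^r$, started at $\mu^r$, where $k\ge\nu(\Lambda+\tau)$. This costs $O(k)$ products. For this option set $\chi=1$.

The primal and momentum updates are
$$x^{r+1}=x^r-\frac\alpha\eta(m^r+A^{\rm T}\mu^{r+1}),\qquad m^{r+1}=(1-\alpha)m^r+\alpha\bar g^{r+1}, \tag{6}$$
where $\bar g^{r+1}$ is the mean of $B$ fresh stochastic gradients at $x^{r+1}$.

> **Algorithm 1: Momentum method with multiplier tracking**
>
> 1. **Input:** $x^0,\alpha,B,K,J$. Set $m^0=0$ and $\mu^{-1}=\mu^0=0$. Draw $R$ uniformly from $\{0,\dots,K-1\}$, independently of the samples.
> 2. For $r=0,\dots,K-1$, compute $\mu^{r+1}$ by the chosen option and then apply (6).
> 3. From the dual state reached in iteration $R$, make $J$ more dual updates with the right-hand side fixed at $c^R$. Call the result $\tilde\mu$.
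> 4. **Output:** $\tilde\mu$ and $\tilde x=x^R-\eta^{-1}(m^R+A^{\rm T}\tilde\mu)$.

### B. First-order Condition

A random pair $(\tilde x,\tilde\mu)$ is *$(\epsilon,\delta)$-stationary* if
$$\mathbb E\|\nabla f(\tilde x)+A^{\rm T}\tilde\mu\|\le\epsilon,\qquad \mathbb E\|A\tilde x-b\|\le\delta. \tag{7}$$
Up to a factor of two, the case $\delta=\epsilon$ is the criterion of [1].

Let $\mathcal P(\Lambda)$ be the class of all instances, in all dimensions, that satisfy Assumptions 1 and 2 and have the nonzero eigenvalues of $A^{\rm T}A$ in $\Lambda$. An algorithm knows $L,\Delta,\sigma,\Lambda,b$ and $x^0$. It chooses its queries and its output by arbitrary measurable rules, possibly randomized. It *solves $\mathcal P(\Lambda)$ with budgets $(N_g,N_A)$* if it achieves (7) on every instance using at most $N_g<\infty$ stochastic gradients and $N_A<\infty$ products.

## III. Convergence Analysis

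### A. Auxiliary Lemmas

We begin with three properties of the degree (2).

**Lemma 1.** Let $\nu=\nu(\Lambda)$.

(a) If $\Lambda$ is an interval, then $\nu=\Theta(\kappa)$. In general, $\nu=O(\kappa)$.

(b) $\nu(\Lambda+\tau)\le\nu$.

(c) There are finitely many $\lambda_i\in\Lambda$ and $w_i\in\mathbb R$ with $\sum_i|w_i|\le2$ such that $q(0)=\sum_iw_iq(\lambda_i)$ whenever $\deg q<\nu$.

*Proof.* (a) If $\kappa=1$, then $\nu=1$. Otherwise, Chebyshev's theorem [12] says that the least maximum modulus on the interval, over polynomials of degree at most $k$ with $q(0)=1$, is $1/\cosh\big(k\ln\frac{\kappa+1}{\kappa-1}\big)$. This gives the first claim. The second follows because $\nu$ is monotone under inclusion.

(b) Let $q(t)=\prod_i(1-t/z_i)$ attain (2). A factor with $\operatorname{Re}z_i<0$ has modulus at least one on $\Lambda$. Deleting all such factors would lower the degree, so there are none. Hence $|q(-\tau)|\ge1$, and $q(t-\tau)/q(-\tau)$ is admissible for $\Lambda+\tau$.

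(c) By minimality, $|q(0)|\le2\max_\Lambda|q|$ whenever $\deg q<\nu$. So no hyperplane strictly separates $(1,0,\dots,0)\in\mathbb R^\nu$ from the compact convex hull of $\{\pm2(1,\lambda,\dots,\lambda^{\nu-1}):\lambda\in\Lambda\}$. It is therefore a finite convex combination of these vectors. ∎

For the upper bound, let $\gamma=\epsilon/100$ and suppose that
$$0<\alpha\chi\le\frac1{100},\qquad \frac{\alpha\sigma^2}{B}\le\gamma^2,\qquad K=\Big\lceil\frac{10^4T}{\alpha}\Big\rceil. \tag{8}$$
Then $\alpha K\ge1$ and $L\Delta\le\alpha K\gamma^2\le2L\Delta$.

The penalty $\frac\beta2\|Ax^r-b\|^2$ can be very large at the computed iterates. We therefore measure descent along the auxiliary sequence
$$y^0=\bar x,\qquad y^{r+1}=(1-\alpha)y^r+\alpha z^r .$$
Let $\mu^{r,J}$ be the multiplier that Step 3 would return if $R=r$, so that $\mu^{r,0}=\mu^{r+1}$. Define
$$v^r=m^r+A^{\rm T}\mu^{r+1},\qquad n^r=m^r-\nabla f(x^r),\qquad e_J^r=A^{\rm T}(\mu^{r,J}-\mu_*^r),$$
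$$s^r=\eta(x^r-y^r),\qquad t^r=\eta(z^r-y^r).$$
By (4) and (6),
$$v^r=s^r-t^r+e_0^r,\qquad \|\nabla f(x^{r+1})-\nabla f(x^r)\|\le\frac\alpha4\|v^r\|. \tag{9}$$
The noises $\zeta^r=\bar g^r-\nabla f(x^r)$, $r\ge1$, are martingale differences with $\mathbb E\|\zeta^r\|^2\le\sigma^2/B$.

For a random sequence $a$, write
$$[a]=\Big(\frac1K\sum_{r=0}^{K-1}\mathbb E\|a^r\|^2\Big)^{1/2}.$$
This is a norm. It is finite for all the sequences above, because each update grows at most linearly in its inputs. We will use Young's convolution inequality: if $\|a^r\|\le\sum_{i=0}^rh_i\|\hat a^{r-i}\|$ with constants $h_i\ge0$, then $[a]\le(\sum_ih_i)[\hat a]$.

**Lemma 2.** Under Assumptions 1 and 2 and (8),
$$[n]\le3\gamma+\tfrac14[v],\qquad [s]\le4\gamma+[e_0].$$

*Proof.* Smoothness and the lower bound on $f$ give
$$\|n^0\|=\|\nabla f(x^0)\|\le\sqrt{2L(f(\bar x)-\underline f)}+L\|x^0-\bar x\|\le2\sqrt{L\Delta}.$$
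Unroll the recursion
$$n^{r+1}=(1-\alpha)\big(n^r+\nabla f(x^r)-\nabla f(x^{r+1})\big)+\alpha\zeta^{r+1}.$$
The initial term contributes at most $\|n^0\|/\sqrt{\alpha K}\le2\gamma$ to $[n]$. The gradient differences contribute at most $[v]/4$, by (9) and Young's inequality. The noise contributes at most $\sqrt{\alpha\sigma^2/B}\le\gamma$, by orthogonality.

Next, (6) and (9) give $s^{r+1}=(1-\alpha)s^r-\alpha e_0^r$, and $\|s^0\|\le4\sqrt{L\Delta}$. Unrolling in the same way proves the second bound. ∎

**Lemma 3.** Under the same conditions, both options satisfy, for every $J\ge0$,
$$[e_J]\le\exp\Big(-\frac J{2\chi}\Big)\Big(\gamma+\frac{[v]}{20}+\frac{[n]}{25}\Big).$$

*Proof.* Put $w^r=\eta(x^r-\bar x)-m^r$ and $w^{-1}=0$, so that $\mu_*^r=H^{-1}Aw^r$. All multipliers lie in $\operatorname{Range}(A)$, where the spectrum of $H$ is contained in $\Lambda+\tau$. Also,
$$\|A^{\rm T}\mu\|\le\|\mu\|_H,\qquad \|H^{-1}Aw\|_H\le\|w\|. \tag{10}$$
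We have $w^0=s^0$ and
$$w^{r+1}-w^r=-\alpha a^r-\alpha\zeta^{r+1},\qquad a^r:=v^r+\nabla f(x^{r+1})-\nabla f(x^r)-n^r. \tag{11}$$
By (9), $[a]\le\frac54[v]+[n]$.

*Option I.* Define polynomials by $p_{-1}=p_0=1$ and
$$p_{i+1}(t)=\Big(1+\rho^2-\frac t{\bar\lambda+\tau}\Big)p_i(t)-\rho^2p_{i-1}(t).$$
These are the error polynomials of (5) for a constant right-hand side. Since (5) is linear and starts at rest, superposition gives
$$e_J^r=-\sum_{j=0}^rA^{\rm T}p_{r+1+J-j}(H)H^{-1}A\,(w^j-w^{j-1}). \tag{12}$$

Let $t\in[\underline\lambda+\tau,\bar\lambda+\tau]$ and suppose $\rho>0$. Then $1+\rho^2-t/(\bar\lambda+\tau)$ lies in $[\rho^2,2\rho]$, so it equals $2\rho\cos\theta$ for some $\theta\in[0,\pi/2]$. Solving the recursion, with $\theta=0$ understood as a limit, gives
$$p_i(t)=\rho^i\left(\frac{\cos((i+\frac12)\theta)}{\cos(\theta/2)}+(1-\rho)\frac{\sin i\theta}{\sin\theta}\right).$$
Therefore
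$$|p_i(t)|\le \exp(-i/\chi)\,(\sqrt2+i/\chi)\le h_i:=2\exp(-i/(2\chi)).$$
If $\rho=0$, then $p_i(t)=0$ for $i\ge1$, and the bound still holds.

By (10), the deterministic matrices in (12) have norms at most $h_{r+1+J-j}$. Both $\sum_{i\ge1}h_i$ and $\sum_{i\ge1}h_i^2$ are at most $4\chi$. Insert (11) in (12), and use Young's inequality for $a$ and orthogonality for $\zeta$:
$$\exp\Big(\frac J{2\chi}\Big)[e_J]\le2\sqrt{\frac\chi K}\,\|s^0\|+4\chi\alpha[a]+2\sqrt\chi\,\frac{\alpha\sigma}{\sqrt B}. \tag{13}$$

*Option II.* After $k$ CG steps with initial error $\varepsilon$, the error has $H$-norm at most $\|q(H)\varepsilon\|_H$ for every $q$ with $\deg q\le k$ and $q(0)=1$ [12]. Each dual update therefore at least halves the $H$-distance to its target. By (10) and induction,
$$\|e_J^r\|\le\sum_{j=0}^r2^{-(r+1+J-j)}\|w^j-w^{j-1}\|.$$
Young's inequality now gives (13) with $\chi=1$.

By (8), the three terms on the right of (13) are at most $0.8\gamma$, $[a]/25$ and $0.2\gamma$. ∎

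Let $P(x)=\frac\beta2\|Ax-b\|^2$. Define $P_0=0$ and $P_{r+1}=(1-\alpha)P_r+\alpha P(z^r)$, and consider the potential
$$\Psi_r=f(y^r)-\underline f+P_r .$$
It satisfies $\Psi_r\ge P_r\ge0$ and $\Psi_0\le\Delta$.

**Lemma 4.** Let $u^r=s^r+\nabla f(y^r)-m^r$. Then $\|u^r\|\le\frac54\|s^r\|+\|n^r\|$ and
$$\Psi_{r+1}-\Psi_r\le\frac\alpha\eta\Big(\frac12\|u^r\|^2-\frac14\|t^r\|^2\Big).$$

*Proof.* The first claim follows from $L\|x^r-y^r\|=\|s^r\|/4$.

Convexity and induction give $P_r\ge P(y^r)$. By (4), $\nabla P(z^r)=A^{\rm T}\mu_*^r=s^r-t^r-m^r$. Hence
$$P_{r+1}-P_r\le\alpha\big(P(z^r)-P(y^r)\big)\le\frac\alpha\eta\langle s^r-t^r-m^r,t^r\rangle .$$
Smoothness gives
$$f(y^{r+1})-f(y^r)\le\frac\alpha\eta\Big(\langle\nabla f(y^r),t^r\rangle+\frac\alpha8\|t^r\|^2\Big).$$
Add the two inequalities and use $\langle u^r,t^r\rangle\le\frac12\|u^r\|^2+\frac12\|t^r\|^2$. ∎

### B. Iteration Complexity

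The preceding estimates bound the errors in terms of one another. The next lemma solves this system of inequalities.

**Lemma 5.** Under Assumptions 1 and 2 and (8),
$$[n]\le19\gamma,\quad [s]\le9\gamma,\quad [u]\le30\gamma,\quad [t]\le49\gamma,\quad [e_J]\le5\gamma\exp\Big(-\frac J{2\chi}\Big).$$

*Proof.* Summing Lemma 4 gives $[t]^2\le16\gamma^2+2[u]^2$, so $[t]\le4\gamma+\frac32[u]$. Write $V=[v]$. Lemmas 2–4 give, in order,
$$[n]\le3\gamma+0.25V,\qquad [e_0]\le1.12\gamma+0.06V,\qquad [s]\le5.12\gamma+0.06V,$$
$$[u]\le9.4\gamma+0.325V,\qquad [t]\le18.1\gamma+0.4875V.$$
By (9), $V\le[s]+[t]+[e_0]\le24.34\gamma+0.6075V$. Thus $V\le63\gamma$. Substitute this above and in Lemma 3. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and set $K=\lceil10^4T/\alpha\rceil$ and $J=\lceil2\chi\ell\rceil$. With either choice below, Algorithm 1 satisfies
$$\mathbb E\|\nabla f(\tilde x)+A^{\rm T}\tilde\mu\|^2\le\epsilon^2,\qquad \mathbb E\|A\tilde x-b\|^2\le\delta^2,$$
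and hence (7).

(i) Option I with $B=1$ and $\alpha=(100\chi+10^4\sigma^2/\epsilon^2)^{-1}$. The number of iterations, including Step 3, is
$$O\big(T\sigma^2/\epsilon^2+\chi(T+\ell)\big),\qquad\text{where }\ \chi\le\min\Big\{\kappa,\ 1+\frac{32}\delta\sqrt{\bar\lambda\Delta/L}\Big\}.$$

(ii) Option II with $\alpha=1/100$, $B=1+\lfloor100\sigma^2/\epsilon^2\rfloor$ and $k=\nu(\Lambda+\tau)$. The method uses $O(T(1+\sigma^2/\epsilon^2))$ stochastic gradients and $O(k(T+\ell))$ products, and $k\le\nu(\Lambda)$.

*Proof.* Both choices satisfy (8). The counts follow from the definitions and Lemma 1(b).

For stationarity, let $\tilde v=m^R+A^{\rm T}\tilde\mu=s^R-t^R+e_J^R$. By Lemma 5, its root mean square is at most $63\gamma$. Since $\tilde x-x^R=-\tilde v/\eta$,
$$\|\nabla f(\tilde x)+A^{\rm T}\tilde\mu\|\le\tfrac54\|\tilde v\|+\|n^R\|.$$
The right side has root mean square at most $98\gamma\le\epsilon$.

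For feasibility, Lemmas 4 and 5 give, for $r\le K$,
$$\mathbb EP_r\le\mathbb E\Psi_r\le\Delta+\frac{\alpha K}{8L}(30\gamma)^2\le226\Delta .$$
The recursion for $P_r$ implies $\sum_{r<K}P(z^r)=\sum_{r<K}P_r+P_K/\alpha$. Since $\alpha K\ge1$, we obtain $\mathbb EP(z^R)\le452\Delta$. Therefore
$$\mathbb E\|Az^R-b\|^2\le904\Delta/\beta\le\delta^2/4 .$$
Finally, $\tilde x=z^R-e_J^R/\eta$. The root mean square of $Ae_J^R/\eta$ is at most $5\gamma\sqrt{\bar\lambda}\exp(-\ell)/(4L)\le\delta/2$. The triangle inequality completes the proof. ∎

### C. Lower Complexity Bound

We now build a chain of $\Theta(T)$ links, each of which takes $2\nu(\Lambda)$ products to cross. Symbols introduced in this subsection are local to it. The first lemma constructs one link from an arbitrary spectrum.

**Lemma 6.** Let $\nu=\nu(\Lambda)$. There are a diagonal matrix $S$, a unit vector $e$ spanning $\ker S$, and vectors $a,c$ with the following properties. The nonzero eigenvalues of $S^2$ lie in $\Lambda$, and
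$$\langle a,e\rangle=\langle c,e\rangle=1,\qquad \|a\|^2,\|c\|^2\le3,\qquad \langle c,S^la\rangle=0\quad(0\le l<2\nu).$$

*Proof.* Take $\lambda_i,w_i$ from Lemma 1(c). Give $S$ one diagonal entry $0$, and let $a$ and $c$ equal $1$ in that coordinate. For each $i$, add the two entries $\pm\sqrt{\lambda_i}$. In both coordinates, let $a$ equal $\sqrt{|w_i|/2}$ and let $c$ equal $-\operatorname{sgn}(w_i)\sqrt{|w_i|/2}$.

The norm bounds follow from $\sum_i|w_i|\le2$. For odd $l$, the terms of $\langle c,S^la\rangle$ cancel in pairs. For $l=2j<2\nu$, the inner product is $q(0)-\sum_iw_iq(\lambda_i)=0$ with $q(t)=t^j$. ∎

Fix integers $D>n\ge1$, and let $\bar A$ be block diagonal with $D$ copies of $S$. Let $\Pi_0$ be the orthogonal projector onto $\ker\bar A$. For $y=(y_1,\dots,y_D)$, put
$$u_j=\langle a,y_j\rangle,\qquad v_j=\langle c,y_j\rangle,\qquad t_j=\langle e,y_j\rangle,\qquad v_0=2 .$$
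On $\ker\bar A$ we have $u_j=v_j=t_j$. Fix two smooth nondecreasing functions:

- $\psi$ equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\psi'\le2$.
- $\phi$ takes values in $[0,6]$, with $\phi'\le1$, $\phi'=1$ on $[-2,2]$ and $\phi'=0$ outside $[-3,3]$.

With $\varrho=100\sqrt n$, define
$$h(y)=\sum_{j=1}^n\Big(-\psi(v_{j-1})\phi(u_j)-\tfrac12(u_j-1)_+^2+\tfrac12(-u_j-1)_+^2+(v_j-2)_+^2\Big),$$
$$F(y)=\big(1-\psi(\|y\|/\varrho-1)\big)h(y)+\frac{C_1}2(\|y\|-\varrho)_+^2 .$$
The quadratic terms in $h$ keep an unfinished chain nonstationary up to distance $\sqrt n$ from the feasible set. This is what permits a large tolerance $\delta$.

**Lemma 7.** There are absolute constants $C_0,C_1$ such that:

(a) $F$ is $C_0$-smooth and $F(0)-\inf F\le C_0n$.

(b) If $\|y-\Pi_0y\|\le\sqrt n$ and $\|\Pi_0\nabla F(y)\|\le\frac12$, then $\|y\|<2\varrho$ and $v_n\ge2$.

*Proof.* (a) The map $y\mapsto(u_j,v_j)_{j\le n}$ has norm at most $\sqrt3$. Each of these variables occurs in at most two summands of $h$. Thus $\nabla h$ is $O(1)$-Lipschitz. Also $|h(0)|\le6$ and $\|\nabla h(0)\|\le\sqrt3$. So $|h|=O(\varrho^2)$ and $\|\nabla h\|=O(\varrho)$ on the ball of radius $3\varrho$.

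The cutoff factor vanishes outside that ball. Its gradient is $O(\varrho^{-1})$ and its Hessian is $O(\varrho^{-2})$. Hence, for an absolute constant $C$, the first term of $F$ is $C$-smooth, has modulus at most $C\varrho^2$, and has gradient of norm at most $C\varrho$. The second term is nonnegative and $C_1$-smooth. Taking $C_1=2C+2$ proves (a).

(b) If $\|y\|\ge2\varrho$, then $\|\Pi_0y\|\ge\|y\|/2$. This gives $\|\Pi_0\nabla F(y)\|\ge C_1\varrho/2-C\varrho=\varrho$, a contradiction. So $\|y\|<2\varrho$, and $\nabla F(y)=\nabla h(y)+\theta y$, where $\theta\ge0$ and $\theta=0$ unless $\|y\|>\varrho$.

The component of $\nabla F(y)$ along $e$ in block $j$ is $\theta t_j$ for $j>n$. For $j\le n$ it is $G_j+\theta t_j$, where
$$G_j=-\psi(v_{j-1})\phi'(u_j)-\psi'(v_j)\phi(u_{j+1})-(|u_j|-1)_++2(v_j-2)_+ \tag{14}$$
and the second term is absent for $j=n$.

Let $o_j=\|y_j-t_je\|$. Then $|u_j-t_j|$ and $|v_j-t_j|$ are at most $\sqrt2\,o_j$. Since $-|t|+2t_+=t$, (14) gives $|G_j-t_j|\le18+5o_j$. As $\sum_jo_j^2\le n$,
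$$(1+\theta)\|(t_j)_{j\le n}\|\le\tfrac12+23\sqrt n\le24\sqrt n .$$
If $\theta>0$, then $\|(t_j)_{j>n}\|\ge\varrho-25\sqrt n=75\sqrt n$, which forces $\theta\le1/(150\sqrt n)$. In all cases, $\theta|t_j|<\frac12$ for $j\le n$.

Suppose $v_n<2$, and let $j$ be the first index with $v_j<2$. Then $\psi(v_{j-1})=1$, and (14) gives
$$G_j\le-\phi'(u_j)-(|u_j|-1)_+\le-1 .$$
Thus $|G_j+\theta t_j|>\frac12$, a contradiction. ∎

The next lemma shows that, after a random rotation, any algorithm behaves like a span method supplied with Gaussian vectors.

**Lemma 8.** Let $U$ be a Haar-distributed orthogonal matrix of order $d>2N$. An algorithm adaptively chooses points $x_i$ and maps $\mathcal O_i\in\{\nabla F,\bar A\}$ for $i\le N$. With $y^i=U^{\rm T}x_i$ and $o^i=\mathcal O_i(y^i)$, it receives $Uo^i$. On an extended probability space there are independent standard Gaussian vectors $z^1,\dots,z^N$ such that, almost surely,
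$$y^i\in\operatorname{span}\{z^1,\dots,z^i,o^1,\dots,o^{i-1}\}\qquad(i\le N).$$

*Proof.* Condition on the algorithm's random seed. We reveal information in steps and set $Y_i=\operatorname{span}\{z^j,o^j:j\le i\}$. We maintain the following property. After step $i$, the revealed information determines these vectors, the transcript and $U|_{Y_i}$; given this information, $U$ is uniform among the orthogonal extensions of $U|_{Y_i}$. This holds for $i=0$.

The next query is determined by the revealed information. Choose, measurably, a unit vector $\xi\perp UY_i$ with $x_{i+1}\in UY_i+\mathbb R\xi$. Then $\omega=U^{\rm T}\xi$ is conditionally uniform on the unit sphere of $Y_i^\perp$.

Draw a fresh standard Gaussian vector, with components $z'\in Y_i$ and $z''\in Y_i^\perp$, and set $z^{i+1}=z'+\|z''\|\omega$. Conditionally on the past, this vector is standard Gaussian, so it is independent of the past. Almost surely,
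$$y^{i+1}\in Y_i+\mathbb R\omega=Y_i+\mathbb Rz^{i+1}.$$

Reveal $z',z''$ and $\omega$, which determine $y^{i+1}$ and $o^{i+1}$. Then reveal $Uo^{i+1}$. A uniform isometry, conditioned on the preimage or the image of a given vector, is uniform among the remaining extensions. So the property holds after step $i+1$. ∎

**Theorem 2.** There is an absolute constant $C_2$ such that the following holds for $T\ge C_2$. Suppose that
$$\Lambda_\delta:=\Lambda\cap[32L\delta^2/\Delta,\infty)$$
is nonempty. Every randomized algorithm that solves $\mathcal P(\Lambda)$ with budgets $(N_g,N_A)$ satisfies
$$N_g=\Omega\big(T(1+\sigma^2/\epsilon^2)\big),\qquad N_A=\Omega\big(\nu(\Lambda_\delta)\,T\big).$$
The second bound holds even with exact gradients.

*Proof.* For the first bound we use [6, Theorem 3] and [17]. They show that, for $T$ above an absolute constant, a randomized algorithm needs $\Omega(T(1+\sigma^2/\epsilon^2))$ oracle calls to ensure $\mathbb E\|\nabla f(\tilde x)\|\le\epsilon$ on all unconstrained $L$-smooth problems with gap $\Delta$ and variance $\sigma^2$. Add one coordinate $x'$ on which $f$ does not depend, and impose $\sqrt{\bar\lambda}\,x'=0$. This embeds those problems in $\mathcal P(\Lambda)$.

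For the second bound, apply Lemma 6 to $\Lambda_\delta$ and set
$$\nu=\nu(\Lambda_\delta),\qquad r=\frac{8C_0\epsilon}L,\qquad n=\Big\lfloor\frac\Delta{Lr^2}\Big\rfloor=\Big\lfloor\frac T{64C_0^2}\Big\rfloor .$$
We take $C_2\ge64C_0^2$, so that $n\ge1$. Suppose for contradiction that $N_A<2\nu n$.

*The instance.* Let $U$ be Haar distributed, and take
$$f(x)=\frac{Lr^2}{C_0}F(U^{\rm T}x/r),\qquad A=U\bar AU^{\rm T},\qquad b=0,\qquad x^0=0,$$
with exact gradients. By Lemmas 6 and 7(a), this instance lies in $\mathcal P(\Lambda)$, and $A=A^{\rm T}$.

Let $\tilde y=U^{\rm T}\tilde x/r$. Since $r^2n\ge\Delta/(2L)$ and $\min\Lambda_\delta\ge32L\delta^2/\Delta$,
$$\|\nabla f(\tilde x)+A^{\rm T}\tilde\mu\|\ge8\epsilon\|\Pi_0\nabla F(\tilde y)\|,\qquad \|A\tilde x\|\ge\frac{4\delta}{\sqrt n}\|\tilde y-\Pi_0\tilde y\| .$$
By (7) and Markov's inequality, the left sides are at most $4\epsilon$ and $4\delta$ with probability at least $1/2$. Lemma 7(b) then gives
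$$\Pr\big(\|\tilde y\|<2\varrho\ \text{ and }\ v_n(\tilde y)\ge2\big)\ge\tfrac12. \tag{15}$$

*The Gaussian directions.* Treat the output as a last gradient query, and pad with gradient queries so that there are $N=N_g+N_A+1$ in all. For large $D$, Lemma 8 applies after rescaling by $r$.

For each eigenspace $E$ of $\bar A$, let $Z_E$ be the span of the projections of $z^1,\dots,z^N$ onto $E$. The space $Z=\bigoplus_EZ_E$ contains every $z^i$ and is invariant under $\bar A$.

Let $\Pi$ be the projector onto the first $n$ blocks. It preserves each $E$ and has rank $(n/D)\dim E$ there. The law of $Z_E$ is invariant under the orthogonal group of $E$, and $\dim Z_E\le N$. If $d_S$ is the order of $S$ and $\Pi_Z$ is the projector onto $Z$, it follows that
$$\mathbb E\|\Pi\Pi_Z\|^2\le\mathbb E\operatorname{tr}(\Pi\Pi_Z)\le d_SNn/D .$$
Choose $D$ so large that the event $\mathcal E=\{\|\Pi\Pi_Z\|\le1/(7\varrho)\}$ has probability at least $3/4$.

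*Progress along the chain.* For $0\le p<2\nu n$, write $p=2\nu(j-1)+l$ with $0\le l<2\nu$. Let $W_p$ be spanned by all of the first $j-1$ blocks and by $a,Sa,\dots,S^la$ in block $j$. These spaces increase with $p$, and $\bar AW_{p-1}\subseteq W_p$. By Lemma 6, on $W_p$ we have $v_i=0$ for $i\ge j$ and $u_i=0$ for $i>j$.

Assume $\mathcal E$, and let $y=w+z$ with $w\in W_p$, $z\in Z$ and $\|y\|\le3\varrho$. Since $(I-\Pi)z=(I-\Pi)y$,
$$\|\Pi z\|\le\frac{\|\Pi z\|+3\varrho}{7\varrho}.$$
So $\|\Pi z\|\le\frac12$, and therefore
$$|v_i(y)|\le1\quad(j\le i\le n),\qquad |u_i(y)|\le1\quad(j<i\le n). \tag{16}$$
Under (16), the partial derivatives of $h$ in all these variables vanish. Thus $\nabla h(y)\in W_p$. As $\nabla F(y)\in\operatorname{span}\{y,\nabla h(y)\}$, we get $\nabla F(y)\in W_p+Z$. If instead $\|y\|>3\varrho$, then $\nabla F(y)$ is a multiple of $y$.

Hence, on $\mathcal E$, a gradient query never leaves $W_p+Z$, and a product raises $p$ by at most one. Lemma 8 and induction give $\tilde y\in W_{N_A}+Z$. By (16), either $\|\tilde y\|>3\varrho$ or $|v_n(\tilde y)|\le1$. The event in (15) therefore has probability at most $1/4$, a contradiction. We conclude that $N_A\ge2\nu n\ge\nu T/(64C_0^2)$. ∎

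Combining the upper and lower bounds gives the main result.

**Theorem 3.** Suppose that $T\ge\max\{C_2,\ell\}$.

(a) Let $\Lambda\subset(0,\infty)$ be any nonempty compact set, and let $\delta^2\le\underline\lambda\Delta/(32L)$. The least budgets that solve $\mathcal P(\Lambda)$ are
$$N_g=\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}\Big),\qquad N_A=\Theta\Big(\nu(\Lambda)\frac{L\Delta}{\epsilon^2}\Big).$$
Option II attains both at once.

(b) Let $\Lambda$ be an interval, and let $\delta^2\le\bar\lambda\Delta/(32L)$. Among methods that use at most one stochastic gradient and two products per iteration, the least number of iterations is given by (3). Option I attains it. The least number of products, with no restriction on the form of the method, is the second term of (3).

*Proof.* In (a), $\Lambda_\delta=\Lambda$, so Theorems 1(ii) and 2 match.

In (b), $\Lambda_\delta$ and $\Lambda+\tau$ are nonempty intervals. By Lemma 1(a), both $\nu(\Lambda_\delta)$ and $\nu(\Lambda+\tau)$ are of order $\min\{\kappa,\delta^{-1}\sqrt{\bar\lambda\Delta/L}\}$. So is the parameter $\chi$ of Option I. Apply Theorems 1 and 2. ∎

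For fixed problem parameters and $\delta=\epsilon$, the conditions on $T$ and $\delta$ hold for all small $\epsilon$. They also allow $\delta$ to be exponentially small in $L\Delta/\epsilon^2$.

## IV. Examples

We illustrate Theorem 3 by calculation; no numerical experiments are reported. Fix $L,\Delta,\sigma>0$, let $\bar\lambda=1$, and take $\delta=\epsilon$ small. In each example the optimal number of samples is $\Theta(\epsilon^{-4})$, with a constant independent of $A$.

*An interval.* For $\Lambda=[\kappa^{-2},1]$, the optimal number of products is $\Theta(\epsilon^{-2}\min\{\kappa,\epsilon^{-1}\})$. Without a bound on $\kappa$ it is $\Theta(\epsilon^{-3})$, even though the objective is smooth. This is of lower order than $\epsilon^{-4}$, so ill-conditioning never affects the leading term of the single-loop method.

*Few distinct singular values.* If $\Lambda$ has $k$ points, then $q(t)=\prod_{\lambda\in\Lambda}(1-t/\lambda)$ shows that $\nu(\Lambda)\le k$. Thus $O(k\epsilon^{-2})$ products suffice for every condition number.

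*Two scales.* Let $\Lambda=[\kappa^{-2},2\kappa^{-2}]\cup[\frac12,1]$ with $\kappa\ge2$. The polynomial
$$q(t)=(1-\kappa^2t/2)(1-t)^{\lceil2\log_2\kappa\rceil}$$
is admissible in (2). Conversely, any admissible $q$ has $|q'|\ge\kappa^2/2$ somewhere in $[0,\kappa^{-2}]$. Since $|q|\le\frac12$ on $[\frac12,1]$, the polynomial inequalities of Markov and Chebyshev give $|q'|\le\exp(O(\deg q))$ on $[0,1]$. Hence $\nu(\Lambda)=\Theta(\log\kappa)$.

For $\epsilon$ below a constant multiple of $1/\kappa$, the optimal number of products is therefore $\Theta(\epsilon^{-2}\log\kappa)$. This compares with the bound $O(\kappa\epsilon^{-2}\log\epsilon^{-1})$ for inexact projection and the bound $O(\epsilon^{-4})$ stated in [1].

## V. Conclusions

For problem (1), the optimal number of samples is that of the unconstrained problem, and the optimal number of products is governed by the polynomial degree $\nu(\Lambda)$. One momentum method attains both counts, and its single-loop version is optimal for interval spectra.

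The lower bound applies to all randomized algorithms, but it uses instances of large dimension. For spectra that are not intervals and that extend below $32L\delta^2/\Delta$, our bounds involve $\nu(\Lambda+\tau)$ and $\nu(\Lambda_\delta)$, which need not agree. The exact complexity in that regime remains open.
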